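\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\age}{\overline{\Delta}}

\begin{document}

\title{The Dynamic Jamming Game for Status Updates\\ with Arbitrarily Dependent Jamming Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends status updates to a monitor, and an attacker blocks the channel for a bounded time after each update. The expected jamming time in each stage is at most a fraction $p$ of the maximum. The payoff is the limit superior of the expected time-average age of information. Xiao and Sun found the Stackelberg equilibrium of this game, with the attacker as leader, for i.i.d. jamming times, and left general attackers open. We solve the game when the jamming times may depend arbitrarily on each other and on past transmissions. For every $0<p<1$ we construct an equilibrium and give its age by a finite recursion. This age is strictly larger than in the i.i.d. game. We also find the exact worst-case age of water-filling policies, and prove that a saddle point exists if and only if $p\ge1/2$. The results hold for every continuous, strictly increasing age penalty. The attacker's gain relies on the budget being an expectation: under a sample-path budget, the pair of Xiao and Sun is a saddle point even against adaptive attackers.
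\end{abstract}

\section{Introduction}

A remote monitor or controller acts on the last measurement it has received, so its performance depends on how old that measurement is. This quantity is the \emph{age of information} \cite{KYG}. Keeping it small is a matter of timing, and a sensor can benefit from waiting even when the channel is free \cite{Yates,SunTIT}. It also gives an attacker a target, since delaying updates is enough to harm the system.

Xiao and Sun \cite{XS} modeled this conflict as a dynamic game. Before the $n$-th update, the attacker occupies the channel for a time $A_n\le A^{\max}$ with $\E[A_n]\le A^{\rm avg}$. The system then chooses an additional delay. Take $A^{\max}$ as the unit of time and let $p=A^{\rm avg}/A^{\max}$. Assuming that the $A_n$ are i.i.d., they proved that there is a unique stationary equilibrium. In it, $A_n\in\{0,1\}$, and the system waits until the age is at least
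\begin{equation}\label{eq:beta}
\beta^*=\frac{\sqrt p}{1+\sqrt p}.
\end{equation}
The resulting average age is also $\beta^*$. They left time-varying and non-Markovian attackers to future work.

The i.i.d. assumption does restrict the attacker. Let $p=1/2$ and fix a large integer $T$. The attacker tosses one coin. It jams stages $1,\dots,T$ on heads and stages $T+1,\dots,2T$ on tails, so $\E[A_n]\le p$ for all $n$. On heads, the best average age over $[0,T]$ is $1/2$. On tails, the system has only $T$ samples before jamming begins. Spacing them $b$ apart gives an average age of about $b^2/2+(1-b)/2\ge3/8$. The mean of the two cases is $7/16$, which exceeds $\beta^*=\sqrt2-1$.

We remove the i.i.d. assumption, and keep the constraints, the payoff and the order of play of \cite{XS}. Our contributions are the following.
\begin{itemize}
\item We construct an equilibrium for every $0<p<1$. Its age satisfies
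\begin{equation}\label{eq:rec}
V(p)=\frac12-\frac{1-p}{2}\Big[1-V\Big(\frac{p}{1-p}\Big)\Big]^2,
\end{equation}
where $V=1/2$ for arguments of at least $1$. We show that $V(p)>\beta^*$. Over a finite horizon $T$, our bounds on the average age match up to $O(1/T)$.
\item For a system that does not know the attacker's strategy, we find the stationary deterministic policy with the best worst-case age. We prove that a saddle point exists exactly when $p\ge1/2$.
\item We show that the equilibrium of \cite{XS} is a saddle point against all attackers, adaptive or not, whose long-run mean jamming time is almost surely at most $p$.
\end{itemize}
The theorems are proved for continuous, strictly increasing age penalties. Formulas \eqref{eq:beta} and \eqref{eq:rec} are the linear case.

\section{Related Works}

The closest work is \cite{XS}. We know of no later solution of that game without the i.i.d. assumption; see \cite{KU} for a survey. Optimal sampling has been studied for nonlinear penalties \cite{SunTIT,SunCyr} and unknown delay statistics \cite{Tang}, but the delays there are not strategic. The games in \cite{Nguyen,Garnaev} are static power-control games, and \cite{Kriouile} optimizes a slotted attacker that pays a price per attack. Banerjee and Ulukus \cite{BU} study a slotted multi-user game with a hard limit on the number of jammed slots. They also find that consecutive jamming can be optimal and that a Nash equilibrium can fail to exist. Their mechanism differs from ours. There, consecutive jamming lets the age accumulate. Here, the age resets in every stage, and the attacker gains because its budget is indexed by stages while the payoff is measured in time.

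We borrow three ideas. Making events disjoint to get the most out of fixed marginals underlies maximal dependence \cite{LR}. Our attack resembles the scheduling rule that gives the fastest machine to the job with the shortest remaining processing time \cite{Pinedo}, with sample paths in the role of jobs. Our defense uses the core of a convex distortion of a probability \cite{Schmeidler,CD}. Lemma~\ref{lem:core} is a version of a standard fact about that core, and we prove it for completeness.

\section{System Model and Problem Formulation}

\subsection{System Model}

We normalize $A^{\max}=1$ and fix $p\in(0,1)$. In stage $n$, the attacker jams for $A_n\in[0,1]$. The system observes $A_n$, waits for $D_n\in[0,\infty)$, and delivers a fresh sample instantly. The stage lengths and sampling times are
\[
L_n=A_n+D_n,\qquad S_n=S_{n-1}+L_n,\qquad S_0=0.
\]
The age is $\Delta(t)=t-S_n$ on $[S_n,S_{n+1})$. If $S_n$ has a finite limit $S_\infty$, we put $\Delta(t)=t-S_\infty$ for $t\ge S_\infty$. The system pays a penalty at rate $h(\Delta(t))$. We assume the following throughout.

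\begin{assumption}
The function $h$ is continuous and strictly increasing on $[0,\infty)$, and is normalized so that $h(0)=0$.
\end{assumption}

The model of \cite{XS} is the \emph{linear case} $h(t)=t$. Define
\[
c=\int_0^1h(t)\,dt,\qquad g(x)=cx-\int_0^xh(t)\,dt.
\]
Thus $c$ is the average penalty when all stages have length $1$, and $g(x)$ is what a stage of length $x$ saves relative to that rate. The function $g$ is strictly concave with $g(0)=g(1)=0$. Hence $0\le g\le c$ on $[0,1]$ and $g\le0$ on $[1,\infty)$. In the linear case, $c=1/2$ and $g(x)=x(1-x)/2$.

\subsection{Game Formulation}

Each player has a private random seed, and the two seeds are independent. A \emph{jamming strategy} $\alpha$ gives each $A_n$ as a Borel function of $(A_j,D_j)_{j<n}$ and the attacker's seed. A \emph{sampling policy} $\pi$ gives each $D_n$ as a Borel function of $(A_j,D_j)_{j<n}$, $A_n$ and the system's seed.

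We call $\alpha$ \emph{admissible} if, under every sampling policy,
\begin{equation}\label{eq:budget}
\E[A_n]\le p\quad\text{for all }n\ge1.
\end{equation}
This is the constraint of \cite{XS}. Write $\mathcal A$ for the set of admissible strategies. The payoffs are
\begin{align*}
J_T(\alpha,\pi)&=\E\int_0^Th(\Delta(t))\,dt,\\
\age(\alpha,\pi)&=\limsup_{T\to\infty}J_T(\alpha,\pi)/T.
\end{align*}
The attacker is the leader. The system therefore knows $\alpha$, but not the attacker's seed.

\begin{definition}[Equilibrium]
A pair $(\alpha^*,\pi^*)$ is an \emph{equilibrium} if $\alpha^*$ maximizes $\inf_\pi\age(\alpha,\pi)$ over $\mathcal A$ and $\pi^*$ minimizes $\age(\alpha^*,\pi)$. It is a \emph{saddle point} if, in addition, $\alpha^*$ maximizes $\age(\alpha,\pi^*)$ over $\mathcal A$.
\end{definition}

A policy is \emph{stationary deterministic} if $D_n=u(A_n)$ for a fixed function $u$. The \emph{water-filling} policy $\pi_b$ with level $b$ is given by $u(a)=(b-a)^+$.

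\section{Main Result}

We first describe the attack and its payoff. We then state the equilibrium, and compare it with stationary defenses and with the i.i.d. game.

\subsection{Block Attacks}

Let $K=\lceil1/p\rceil$ and $q_k=(1-kp)^+$.

\begin{definition}[Block Attack]\label{def:block}
Fix an integer $N\ge0$ (the start) and $T>0$ (the horizon), and put $r_0=T$. The stages after stage $N$ are grouped into consecutive blocks $k=1,\dots,K$. Block $k$ has $\lceil r_{k-1}\rceil$ stages. Let $b_k$ be the average of $\min\{L_n,1\}$ over block $k$, or $0$ if the block is empty, and put
\[
r_k=(1-b_k)\,r_{k-1}.
\]
The attacker privately draws $\kappa\in\{1,\dots,K\}$ with $\Prob(\kappa>k)=q_k$. It plays $A_n=1$ in block $\kappa$ and $A_n=0$ in the other stages.
\end{definition}

All blocks end by stage $N+K\lceil T\rceil$, so block attacks can be chained. Let $N_0=0$ and, for $i\ge1$,
\begin{equation}\label{eq:epochs}
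T_i=i\,(N_{i-1}+1),\qquad N_i=N_{i-1}+KT_i.
\end{equation}
In stages $N_{i-1}<n\le N_i$, the strategy $\alpha^*$ plays the block attack with start $N_{i-1}$ and horizon $T_i$, using a fresh independent $\kappa$.

For $\bb\in[0,1]^{K-1}$ and $q\in[0,1]$, define
\begin{align}
\Psi_{\bb}(q)&=\sum_{k=1}^{K-1}(q-kp)^+\,g(b_k)\prod_{j<k}(1-b_j),\label{eq:Psi}\\
\Psi(q)&=\max_{\bb}\Psi_{\bb}(q),\qquad V=c-\Psi(1).\nonumber
\end{align}

\subsection{Characterization of the Equilibrium}

\begin{theorem}\label{thm:main}
Let $0<p<1$.
\begin{enumerate}
\item[(a)] For every $\alpha\in\mathcal A$ there is a deterministic policy $\pi^\alpha$ of the form
\[
D_n=\big(\beta_n(S_{n-1},A_n)-A_n\big)^+
\]
such that $J_T(\alpha,\pi^\alpha)\le VT+c$ for all $T>0$.
\item[(b)] For every $T>0$, the block attack with start $0$ and horizon $T$ is admissible and forces $J_T\ge VT-cK$ against every policy. The strategy $\alpha^*$ is admissible and forces $\age\ge V$ against every policy.
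\item[(c)] The pair $(\alpha^*,\pi^{\alpha^*})$ is an equilibrium, and every equilibrium has payoff $V$. In the linear case, $V$ is given by \eqref{eq:rec}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:defense}--\ref{sec:eq}.
\end{IEEEproof}

The attacker spends its whole budget on a set of sample paths of probability $p$, until these paths have passed time $T$. It then turns to another such set. The conditional probability that a remaining path is attacked therefore grows, although \eqref{eq:budget} holds in every stage. The system still uses water-filling, but the level is recomputed in each stage by a convex program. That program does not involve $T$, so one policy protects all horizons.

The policy $\pi^\alpha$ depends on $\alpha$. The next theorem concerns a system that must choose its policy first. Let
\[
W(b)=c-g(b)\sum_{k=1}^{K-1}q_k(1-b)^{k-1},\qquad b\in[0,1].
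\]

\begin{theorem}\label{thm:robust}
Let $0<p<1$.
\begin{enumerate}
\item[(a)] For $0<b\le1$, $\max_{\alpha\in\mathcal A}\age(\alpha,\pi_b)=W(b)$, and $\alpha^*$ attains the maximum. Water-filling at a minimizer of $W$ has the smallest worst-case payoff among stationary deterministic policies.
\item[(b)] If $p\ge1/2$, then $(\alpha^*,\pi_b)$ with $b=h^{-1}(c)$ is a saddle point. In the linear case, $b=1/2$ and $V=(3+p)/8$.
\item[(c)] If $p<1/2$, there is no saddle point, and
\[
V<\inf_\pi\sup_{\alpha\in\mathcal A}\age(\alpha,\pi)\le\min_bW(b).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:robust}.
\end{IEEEproof}

\subsection{Comparison with I.I.D. Jamming}

Define
\begin{equation}\label{eq:gamma}
\gamma=\max_{0\le b\le1}\frac{(1-p)\,g(b)}{p+(1-p)b},\qquad V_0=c-\gamma,
\end{equation}
and let $b_0\in(0,1)$ be a maximizer.

\begin{theorem}\label{thm:iid}
For $0<p<1$ we have $V>V_0$. Moreover, $\age(\alpha,\pi_{b_0})\le V_0$ for every strategy $\alpha$ that satisfies, under $\pi_{b_0}$,
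\begin{equation}\label{eq:pathwise}
\limsup_{n\to\infty}\frac1n\sum_{j=1}^nA_j\le p\quad\text{almost surely}.
\end{equation}
In the linear case, $V_0=b_0=\beta^*$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:iid}.
\end{IEEEproof}

Every admissible i.i.d. strategy satisfies \eqref{eq:pathwise}, so each is strictly suboptimal in $\mathcal A$. In the linear case, \cite[Theorem~1]{XS} shows that $\pi_{\beta^*}$ is a best response to i.i.d. Bernoulli$(p)$ jamming. Theorem~\ref{thm:iid} then makes this pair a saddle point when \eqref{eq:pathwise} replaces \eqref{eq:budget}.

\section{Proof of Main Result}

We construct the defense, analyze the attack, and then combine the two. Two elementary facts are used repeatedly.

First, for $\xi\ge0$ let $\varphi_\xi(x)=g(x)+\xi(1-x)$. This function is concave and nonnegative on $[0,1]$, and vanishes at $1$. Hence, for $a,b\in[0,1]$,
\begin{equation}\label{eq:chord}
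\varphi_\xi(\max\{a,b\})\ge(1-a)\,\varphi_\xi(b).
\end{equation}
This is clear if $a\le b$. If $a>b$, concavity gives $\varphi_\xi(a)\ge\frac{1-a}{1-b}\varphi_\xi(b)$.

Second, let $\hat L_n$ be the length of $[S_{n-1},S_n]\cap[0,T]$. On any path with $S_n\ge T$ for some $n$,
\begin{equation}\label{eq:saving}
\int_0^Th(\Delta(t))\,dt=cT-\sum_ng(\hat L_n).
\end{equation}
If also $L_n\le1$ for all $n$, every term of the sum is nonnegative, and so
\begin{equation}\label{eq:upper}
\int_0^Th(\Delta(t))\,dt\le cT-\sum_ng(L_n)\one\{S_n\le T\}.
\end{equation}

\subsection{Sampling Policy Against a General Attacker}\label{sec:defense}

For a nonempty compact $B\subseteq[0,1]$, let $\Psi^B(q)$ be the maximum of $\Psi_{\bb}(q)$ over $\bb\in B^{K-1}$. Thus $\Psi^{[0,1]}=\Psi$ and $\Psi^{\{b\}}(1)=c-W(b)$.

\begin{lemma}\label{lem:Psi}
There is $\Lambda<c$ such that every $\Phi=\Psi^B$ is convex, nondecreasing, $\Lambda$-Lipschitz, and zero on $[0,p]$. With $q'=(q-p)^+$,
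\begin{equation}\label{eq:DP}
\Phi(q)=\max_{b\in B}\big[q'g(b)+(1-b)\Phi(q')\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

We attach a random price $\xi$ to elapsed time. For $\Phi=\Psi^B$ and a $\sigma$-field $\mathcal G$, let $\mathcal C(\Phi,\mathcal G)$ be the set of $\mathcal G$-measurable $\xi$ such that $0\le\xi\le\Lambda$, $\E[\xi]=\Phi(1)$, and
\begin{equation}\label{eq:core}
\E[\xi Y]\ge\Phi(\E[Y])
\end{equation}
for every $\mathcal G$-measurable $Y$ with values in $[0,1]$. We say that $\xi$ is \emph{aligned} with a random variable $X$ if
\begin{equation}\label{eq:aligned}
\E[\xi\one\{X\le t\}]=\Phi(\Prob(X\le t))\quad\text{for all }t.
\end{equation}

\begin{lemma}\label{lem:core}
Let $X\ge0$ be bounded and $\mathcal G$-measurable. Some element of $\mathcal C(\Phi,\mathcal G)$ is aligned with $X$. The aligned elements are exactly the maximizers of $\E[\xi X]$ over $\mathcal C(\Phi,\mathcal G)$.
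\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Let $\mathcal G_n$ be generated by $(S_{n-1},A_n)$. Aligned prices give a bound at every horizon.

\begin{lemma}\label{lem:potential}
Let $\Phi=\Psi^B$ and $\epsilon>0$. Suppose that, for all $n$, $\E[A_n]\le p$ and $L_n$ is $\mathcal G_n$-measurable with $\epsilon\le L_n\le1$. Suppose also that some $\xi_n\in\mathcal C(\Phi,\mathcal G_n)$ is aligned with $S_n$ and satisfies
\begin{equation}\label{eq:local}
\varphi_{\xi_n}(L_n)\ge(1-A_n)\,\varphi_{\xi_n}(b)\quad\text{for all }b\in B.
\end{equation}
Then $J_T\le(c-\Phi(1))\,T+c$ for all $T>0$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

For $\xi\in[0,\Lambda]$, let $w(\xi)=h^{-1}(c-\xi)$. Since $\Lambda<c<h(1)$, we have $0<w(\Lambda)\le w(\xi)<1$. Since $\varphi_\xi'=c-\xi-h$, the unique maximizer of $\varphi_\xi$ on $[a,1]$ is $\max\{a,w(\xi)\}$. We therefore use $w(\xi_n)$ as the water level. The price then affects $S_n$ and must also be aligned with $S_n$. The next lemma shows that both are possible at once.

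\begin{lemma}\label{lem:fixed}
Let $S\ge0$ be bounded, let $A\in[0,1]$, and let $\mathcal G$ be generated by $(S,A)$. There is $\xi\in\mathcal C(\Psi,\mathcal G)$ that is aligned with $S+\max\{A,w(\xi)\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Fix $\alpha\in\mathcal A$. We define $\pi^\alpha$ by induction on $n$. The strategy $\alpha$ and the first $n-1$ decision rules determine the law of $(S_{n-1},A_n)$. Lemma~\ref{lem:fixed} gives a price $\xi_n$, which we write as a Borel function of $(S_{n-1},A_n)$ with values in $[0,\Lambda]$. Set $\beta_n=w(\xi_n)$.

Then $L_n=\max\{A_n,w(\xi_n)\}$ lies in $[w(\Lambda),1]$. In particular $S_n$ is bounded, so the induction continues. The price $\xi_n$ is aligned with $S_n$. Since $L_n$ maximizes $\varphi_{\xi_n}$ on $[A_n,1]$, inequality \eqref{eq:chord} gives \eqref{eq:local} with $B=[0,1]$. Admissibility gives $\E[A_n]\le p$. Lemma~\ref{lem:potential} now proves Theorem~\ref{thm:main}(a).

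\subsection{Equilibrium Jamming Strategy}

Fix a policy $\pi$ and a start $N$. The \emph{reference play} has the same first $N$ stages and the same system seed as the actual play, but has $A_n=0$ for all $n>N$. Let $\bb(T)=(b_1,\dots,b_{K-1})$ be its block averages for horizon $T$, as in Definition~\ref{def:block}.

\begin{lemma}\label{lem:attack}
Suppose that stages $N<n\le N+K\lceil T\rceil$ follow the block attack with start $N$ and horizon $T$. Suppose that $\kappa$ is independent of the pair formed by the system's seed and the first $N$ stages. Then, for every policy, $\E[A_n]\le p$ in these stages, and
\begin{equation}\label{eq:lower}
J_T\ge\big(c-\E[\Psi_{\bb(T)}(1)]\big)\,T-c(N+K).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Since $\Psi_{\bb(T)}(1)\le\Psi(1)$, the case $N=0$ gives the first claim of Theorem~\ref{thm:main}(b). Applying the lemma to each attack in \eqref{eq:epochs} shows that $\alpha^*$ is admissible and that, for every $\pi$,
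\[
\frac{J_{T_i}(\alpha^*,\pi)}{T_i}\ge V-\frac{c(N_{i-1}+K)}{T_i}\ge V-\frac{cK}{i}.
\]
As $T_i\to\infty$, this proves Theorem~\ref{thm:main}(b).

\subsection{Equilibrium Payoff}\label{sec:eq}

By part (a), $\inf_\pi\age(\alpha,\pi)\le V$ for all $\alpha\in\mathcal A$. By part (b), equality holds at $\alpha^*$, and $\pi^{\alpha^*}$ attains the infimum. This proves the first sentence of part (c).

In the linear case, let $V'=V(p/(1-p))$. Factoring $1-p$ out of \eqref{eq:Psi} gives $\Psi(1-p)=(1-p)(\frac12-V')$. Both sides vanish if $p\ge1/2$. By \eqref{eq:DP},
\begin{align*}
\Psi(1)&=\frac{1-p}{2}\max_{0\le b\le1}(1-b)(b+1-2V')\\
&=\frac{1-p}{2}\,(1-V')^2,
\end{align*}
with the maximum at $b=V'$. This is \eqref{eq:rec}. Each step lowers $1/p$ by one, so the recursion ends after $K-1$ steps. Theorem~\ref{thm:main} is proved.

\subsection{Water-Filling and Saddle Points}\label{sec:robust}

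Under $\pi_b$ with $0<b\le1$, we have $L_n=\max\{A_n,b\}$. Take $B=\{b\}$ and use Lemma~\ref{lem:core} to choose $\xi_n$ aligned with $S_n$. Then \eqref{eq:chord} gives \eqref{eq:local}, and Lemma~\ref{lem:potential} gives $\age(\alpha,\pi_b)\le W(b)$ for all $\alpha\in\mathcal A$.

Conversely, take a stationary deterministic policy $u$ and let $b=\min\{u(0),1\}$. Every nonempty block of the reference play has average $b$, and empty blocks occur only if $b=1$. Hence $\Psi_{\bb(T)}(1)=c-W(b)$, and \eqref{eq:lower} gives $\age(\alpha^*,u)\ge W(b)$. Since $W$ is minimized inside $(0,1)$, Theorem~\ref{thm:robust}(a) follows.

If $p\ge1/2$, then $K=2$ and
\[
V=c-(1-p)\max_bg(b)=W(h^{-1}(c)).
\]
Together with part (a) and Theorem~\ref{thm:main}(b), this proves part (b).

For $p<1/2$, we show that one reference play cannot be nearly optimal for two suitably chosen horizons.

\begin{lemma}\label{lem:two}
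If $p<1/2$, there are $\theta\in(1,2)$, $\delta>0$ and $\bar T$, depending only on $p$ and $h$, such that every reference play satisfies
\[
\Psi_{\bb(T)}(1)+\Psi_{\bb(\theta T)}(1)\le2\Psi(1)-2\delta\quad\text{for }T\ge\bar T.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Given $\pi$, modify \eqref{eq:epochs} by setting $N_i=N_{i-1}+2KT_i$. Successively for each $i$, use the horizon $T\in\{T_i,\theta T_i\}$ with the smaller value of $\E[\Psi_{\bb(T)}(1)]$. These horizons are deterministic, so the resulting strategy is admissible by Lemma~\ref{lem:attack}. For large $i$, Lemma~\ref{lem:two} bounds the chosen expectation by $\Psi(1)-\delta$. By \eqref{eq:lower}, the strategy forces $\age\ge V+\delta$ against $\pi$.

Since $\delta$ does not depend on $\pi$, the strict inequality in part (c) follows. The other inequality follows from part (a). At a saddle point the policy would guarantee $V$ against all of $\mathcal A$, so there is none. Theorem~\ref{thm:robust} is proved.

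\subsection{Sample-Path Budgets}\label{sec:iid}

Rearranging \eqref{eq:gamma} gives
\begin{equation}\label{eq:fix}
\max_{0\le b\le1}\varphi_\gamma(b)=\varphi_\gamma(b_0)=\frac{\gamma}{1-p}.
\end{equation}
We show that $\Psi(q)<\gamma q$ for $0<q\le1$, by induction on $\lceil q/p\rceil$. This is clear for $q\le p$. For $q>p$, the maximum in \eqref{eq:DP} is positive, so it is attained at some $b<1$. The induction hypothesis gives
\[
\Psi(q)<(q-p)\,\varphi_\gamma(b)\le\gamma\,\frac{q-p}{1-p}\le\gamma q.
\]
Taking $q=1$ yields $V>V_0$.

Under $\pi_{b_0}$, \eqref{eq:chord} and \eqref{eq:fix} give
\[
g(L_n)-\gamma L_n\ge\frac{\gamma\,(p-A_n)}{1-p}.
\]
Let $\nu=\max\{n:S_n\le T\}$. Then $S_\nu>T-1$ and $T-1<\nu\le T/b_0$. By \eqref{eq:upper},
\[
\int_0^Th(\Delta(t))\,dt\le V_0T+\gamma+\frac{\gamma}{1-p}\sum_{n\le\nu}(A_n-p).
\]
Under \eqref{eq:pathwise}, the time average thus has limit superior at most $V_0$ almost surely. It is bounded by $c$, so the reverse Fatou lemma gives $\age\le V_0$.

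In the linear case, $\varphi_\gamma$ is maximized at $b_0=\frac12-\gamma=V_0$. Equation \eqref{eq:fix} becomes $V_0^2=p(1-V_0)^2$, so $V_0=\beta^*$. Theorem~\ref{thm:iid} is proved.

\section{Numerical Results}

Table~\ref{tab} evaluates our formulas in the linear case. At the listed budgets, dependence raises the equilibrium age by about $6\%$ to $9\%$. The best fixed water level is higher than $\beta^*$. Its worst-case age is within $0.5\%$ of $V$ at these budgets, so knowing the attacker's strategy improves the worst case only slightly.

\begin{table}[ht]
\centering
\caption{Ages and water levels in units of $A^{\max}$}\label{tab}
\begin{tabular}{c|ccccc}
\hline
$p$ & $\beta^*$ & $V$ & $\min W$ & $\arg\min W$ & $W(\beta^*)$\\
\hline
$1/2$ & 0.4142 & 0.4375 & 0.4375 & 0.500 & 0.4393\\
$1/3$ & 0.3660 & 0.3945 & 0.3948 & 0.451 & 0.3981\\
$1/4$ & 0.3333 & 0.3625 & 0.3631 & 0.415 & 0.3673\\
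$1/10$ & 0.2403 & 0.2623 & 0.2634 & 0.297 & 0.2681\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We solved the attacker-led jamming game of \cite{XS} without the i.i.d. assumption. Under a per-stage expected budget, jamming one randomly chosen block of stages is optimal when repeated over rapidly growing horizons, and it strictly outperforms i.i.d. jamming. The system holds every admissible attacker to at most the same payoff by adapting its water level.

Two related quantities remain undetermined for $p<1/2$. One is the min-max payoff over all causal policies, which Theorem~\ref{thm:robust}(c) only brackets. The other is the equilibrium payoff for attackers that cannot observe the system, for which $V$ is an upper bound.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:Psi}}

Each $\Psi_{\bb}$ is convex, nondecreasing and zero on $[0,p]$. Its slope is at most
\[
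\lambda(\bb)=\sum_{k=1}^{K-1}g(b_k)\prod_{j<k}(1-b_j).
\]
We have $g(b)<cb$ for $b>0$, and $\sum_kb_k\prod_{j<k}(1-b_j)\le1$. Hence $\lambda(\bb)<c$ for every $\bb$. By compactness, $\Lambda=\max_{\bb\in[0,1]^{K-1}}\lambda(\bb)<c$. The stated properties pass to the maximum over $\bb\in B^{K-1}$.

Let $\bb'=(b_2,\dots,b_{K-1},b')$ with any $b'\in B$. The last term of $\Psi_{\bb'}(q')$ vanishes, because $q'\le1-p\le(K-1)p$. Therefore
\[
\Psi_{\bb}(q)=q'g(b_1)+(1-b_1)\Psi_{\bb'}(q').
\]
Maximizing over $\bb'$ and then over $b_1$ gives \eqref{eq:DP}.

\subsection*{B. Proof of Lemma~\ref{lem:core}}

Let $F$ be the distribution function of $X$. On an enlarged space, take $U_0$ uniform on $[0,1]$ and independent of $\mathcal G$, and put
\[
U=F(X-)+U_0\,[F(X)-F(X-)].
\]
Then $U$ is uniform, and $\{X\le t\}=\{U\le F(t)\}$ almost surely for each $t$. Let $\Phi':[0,1]\to[0,\Lambda]$ be a nondecreasing version of the derivative of $\Phi$. Put $\xi=\E[\Phi'(U)\mid\mathcal G]$. Then $0\le\xi\le\Lambda$ and $\E[\xi]=\Phi(1)$.

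For a $\mathcal G$-measurable $Y\in[0,1]$ with mean $y$, we have
\[
\big(\Phi'(U)-\Phi'(y)\big)\big(Y-\one\{U\le y\}\big)\ge0.
\]
Taking expectations gives $\E[\xi Y]\ge\Phi(y)$, with equality for $Y=\one\{X\le t\}$. So $\xi$ lies in $\mathcal C(\Phi,\mathcal G)$ and is aligned with $X$.

For any $\zeta\in\mathcal C(\Phi,\mathcal G)$, \eqref{eq:core} gives
\begin{align*}
\E[\zeta X]&=\int_0^\infty\big(\Phi(1)-\E[\zeta\one\{X\le t\}]\big)\,dt\\
&\le\int_0^\infty\big(\Phi(1)-\Phi(F(t))\big)\,dt.
\end{align*}
Both integrands are right-continuous, so equality holds exactly when $\zeta$ is aligned with $X$. Since an aligned element exists, the aligned elements are the maximizers.

\subsection*{C. Proof of Lemma~\ref{lem:potential}}

Fix $T$. Let $I_n=\one\{S_n\le T\}$ and
\begin{align*}
R_n&=(T-S_n)^+=\int_0^T\one\{S_n\le t\}\,dt,\\
Z_n&=\int_0^T\Phi(\Prob(S_n\le t))\,dt.
\end{align*}
Then $Z_0=\Phi(1)T$, and $Z_n=0$ for $n>T/\epsilon$.

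Alignment gives $Z_n=\E[\xi_nR_n]$. Since $S_{n-1}$ is $\mathcal G_n$-measurable, \eqref{eq:core} gives $Z_{n-1}\le\E[\xi_nR_{n-1}]$. Since $L_n\le1$, we have $R_{n-1}-R_n\le L_nI_n+I_{n-1}-I_n$. Using $0\le\xi_n\le c$, we obtain
\begin{equation}\label{eq:drift}
Z_{n-1}-Z_n\le\E[\xi_nL_nI_n]+c\,\E[I_{n-1}-I_n].
\end{equation}

Let $q=\E[I_n]$ and $Y=(1-A_n)I_n$. The budget gives $\E[Y]\ge(q-p)^+=q'$. For every $b\in B$, \eqref{eq:local} and \eqref{eq:core} yield
\begin{align*}
\E[\varphi_{\xi_n}(L_n)I_n]&\ge g(b)\,\E[Y]+(1-b)\,\E[\xi_nY]\\
&\ge q'g(b)+(1-b)\Phi(q').
\end{align*}
Maximize over $b$. By \eqref{eq:DP} and \eqref{eq:aligned},
\[
\E[\varphi_{\xi_n}(L_n)I_n]\ge\Phi(q)=\E[\xi_nI_n].
\]
By the definition of $\varphi$, this says that $\E[g(L_n)I_n]\ge\E[\xi_nL_nI_n]$. Substituting into \eqref{eq:drift} and summing over $n$ gives
\[
\Phi(1)\,T\le\E\sum_ng(L_n)I_n+c.
\]
The lemma now follows from \eqref{eq:upper}.

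\subsection*{D. Proof of Lemma~\ref{lem:fixed}}

For $a\in[0,1]$ and $z\in[0,\Lambda]$, let
\[
m(a,z)=\max_{a\le x\le1}\,[g(x)-zx].
\]
This function is convex and $1$-Lipschitz in $z$. It has the subgradient $-\max\{a,w(z)\}$, which is continuous in $z$ and is therefore its derivative. Consider the convex program
\[
\min_{\zeta\in\mathcal C(\Psi,\mathcal G)}\ \E\big[m(A,\zeta)-\zeta S\big].
\]
The feasible set is nonempty by Lemma~\ref{lem:core}. It is closed, bounded and convex in $L^2(\mathcal G)$, hence weakly compact. The objective is convex and norm-continuous, hence weakly lower semicontinuous. So a minimizer $\xi$ exists.

Let $X=S+\max\{A,w(\xi)\}$. For any feasible $\zeta$, dominated convergence shows that the derivative of the objective at $\xi$ in the direction $\zeta-\xi$ is $-\E[(\zeta-\xi)X]$. This derivative is nonnegative. Thus $\xi$ maximizes $\E[\zeta X]$ over the feasible set, and it is aligned with $X$ by Lemma~\ref{lem:core}.

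\subsection*{E. Proof of Lemma~\ref{lem:attack}}

The reference play is independent of $\kappa$. The actual play agrees with it until block $\kappa$ begins. The length of each block is determined by the earlier blocks, so blocks $1,\dots,\kappa$ consist of the same stages in both plays. Given the reference play, a stage $n$ lies in at most one block $k$, and it is jammed only if $\kappa=k$. Since $\Prob(\kappa=k)\le p$, we have $\E[A_n]\le p$.

Let $b_k$ and $r_k$ refer to the reference play. In the actual play, block $k<\kappa$ lasts at least $\lceil r_{k-1}\rceil b_k\ge r_{k-1}-r_k$, and block $\kappa$ lasts at least $r_{\kappa-1}$. Time $T$ is therefore reached by the end of block $\kappa$. So \eqref{eq:saving} applies, and later stages contribute nothing to it.

For all but at most one $n$ we have $\hat L_n\in\{0,L_n\}$, and then $g(\hat L_n)\le g(\min\{L_n,1\})$. The exceptional stage and the first $N$ stages contribute at most $c$ each. In block $\kappa$ we have $g(\min\{L_n,1\})=0$. In block $k<\kappa$, Jensen's inequality bounds the sum of $g(\min\{L_n,1\})$ by
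\[
\lceil r_{k-1}\rceil\,g(b_k)\le r_{k-1}\,g(b_k)+c.
\]
Hence
\[
\sum_ng(\hat L_n)\le c(N+K)+\sum_{k=1}^{K-1}\one\{\kappa>k\}\,r_{k-1}\,g(b_k).
\]
Here $r_{k-1}=T\prod_{j<k}(1-b_j)$. By independence, the last sum has expectation $T\,\E[\Psi_{\bb(T)}(1)]$. This proves \eqref{eq:lower}.

\subsection*{F. Proof of Lemma~\ref{lem:two}}

Here $K\ge3$. We first find the maximizer of $\Psi_{\bb}(1)$. Since $0<q_{K-1}\le p$, we have $\Psi(q_{K-1})=0$. Telescoping gives
\[
\Psi(1)-\Psi_{\bb}(1)=\sum_{k=1}^{K-1}d_k(b_k)\prod_{j<k}(1-b_j),
\]
where $d_k(b)=\Psi(q_{k-1})-q_kg(b)-(1-b)\Psi(q_k)$. By \eqref{eq:DP} and strict concavity, $d_k\ge0$ with equality only at
\[
b_k^*=w\big(\Psi(q_k)/q_k\big)\in(0,1).
\]
Considering $k=1,2,\dots$ in turn shows that $\bb^*$ is the unique maximizer.

Since $q_1>p$, we have $\Psi(q_1)>0$. As $\Psi$ is convex and zero on $[0,p]$,
\[
\Psi(q_2)\le\frac{(q_2-p)^+}{q_1-p}\,\Psi(q_1)<\frac{q_2}{q_1}\,\Psi(q_1).
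\]
The function $w$ is strictly decreasing, so $b_1^*<b_2^*$.

Let $\theta=2-b_1^*$, $\bb=\bb(T)$ and $\bb'=\bb(\theta T)$. Up to rounding errors of at most $2$, the first two blocks for horizon $T$ contain $(2-b_1)T$ stages, and their values $\min\{L_n,1\}$ sum to $[b_1+(1-b_1)b_2]\,T$. Up to rounding errors of at most $1$, the first block for horizon $\theta T$ contains $\theta T$ stages, with sum $\theta b_1'T$. Both sums run over initial segments of the same sequence in $[0,1]$. They therefore differ by at most the difference of their lengths, which gives
\[
\big|b_1+(1-b_1)b_2-\theta b_1'\big|-|b_1-b_1^*|\le6/T.
\]

The left side is continuous in $(\bb,\bb')$. At $(\bb^*,\bb^*)$ it equals $(1-b_1^*)(b_2^*-b_1^*)>0$. So there is $\bar T$ such that, for $T\ge\bar T$, the pair $(\bb,\bb')$ lies outside a fixed open neighborhood of $(\bb^*,\bb^*)$. On the compact complement, the continuous function $\Psi_{\bb}(1)+\Psi_{\bb'}(1)$ is strictly below $2\Psi(1)$. It is therefore at most $2\Psi(1)-2\delta$ for some $\delta>0$.

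\end{document}
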